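# Light and Heavy Users Are Complementary: Near-Optimal Private Convex Learning for Every Contribution Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Under user-level differential privacy, users may hold very different numbers of data points. Epasto, Mahdian, Mao, Mirrokni and Ren bound the risk of convex learning in this setting by giving each point a weight. Sharper bounds have since been proved for users of equal size. They lose powers of $\log(1/\delta)$ and do not cover pure privacy.

We determine the minimax risk for every list of user sizes and every sufficiently small $\delta\ge0$, up to logarithmic factors in the risk and in $\varepsilon$. These factors do not depend on $\delta$. The rate is a sum of two terms, and each term is optimized by its own set of users. As a result, many light users and a few heavy users can together beat every algorithm run on an equal-size subsample, by a factor of nearly $\sqrt d$ in dimension $d$. For estimating the mean, we also show that the worst-case variance ratio of sample limiting to weighted averaging, previously known to lie in $[3/2,4]$, is $1.5649\ldots$.

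## 1 Introduction

Differential privacy [DMNS06] limits what an algorithm's output can reveal about one person. In machine learning a person often supplies many examples, and all of them must be protected together.

One can cap the number of examples per user [AKMV19]. Epasto et al. [EMM+20] replace the cap by weights $c_1,\dots,c_n\ge0$ with sum 1. Suppose there are $m$ users and the loss is convex and $L$-Lipschitz on a domain of radius $B$ in $\mathbb R^d$. Their Theorem 4 gives an $(\varepsilon,\delta)$-private algorithm with excess population risk

$$O\Big(LB\sqrt d\,\Big(\sqrt{\log d\log n}\;\|c\|_2+\frac{\log^2(m/\delta)}{\varepsilon}\,W\Big)\Big),\tag{1}$$

where $W$ is the largest total weight of a user.

Later work concentrated on users of equal size. It applies to unequal users through sample limiting: choose a size $s$ and keep exactly $s$ points from each user who has that many. We ask what the best possible risk is for a given list of sizes, and whether this reduction attains it.

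We find that the reduction can lose a polynomial factor. The data has two tasks: to estimate the solution, and to certify that no small set of unusual points has moved the estimate. Different users may be best suited to the two tasks.

### 1.1 Our results

Section 3 is a warm-up on estimating the mean. It closes the gap between Theorems 2 and 3 of [EMM+20].

Section 4 contains the main result. Sort the user sizes as $s_1\ge\dots\ge s_m$ and let $H=\min\{d,\ln(1/\delta)\}$. Define $\rho(k)=\rho_1(k)+\rho_2(k)$, where

$$\rho_1(k)=\min_{j\ge k}\Big(\frac1{\sqrt{js_j}}+\frac{\sqrt d}{\varepsilon j\sqrt{s_j}}\Big),\qquad \rho_2(k)=\min_{j\ge k}\frac{\sqrt{dH}}{\varepsilon js_j}.$$

A minimum over no users is $\infty$. We write $\tilde O,\tilde\Omega$ to hide powers of $\ln(2nd)$ only.

- **Upper bound (Theorem 2).** Risk $\tilde O(LB\rho(k))$ is achievable with $k=\tilde O(H/\varepsilon)$. Up to logarithms, this is at least as good as (1) for every $c$. It removes $\sqrt d$ from the first term of (1), reduces the second term, and allows $\delta=0$ (Corollary 1).
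- **Lower bound (Theorem 3).** For every list of sizes and $\delta\le(\varepsilon/d)^4$, risk $\tilde\Omega(LB\min\{1,\rho(k)\})$ is necessary with $k=\Theta(H/\varepsilon)$.
- **A gap (Claim 2).** The two minima can be attained at different $j$. On some lists, every algorithm that uses an equal-size subsample is worse than ours by a factor $\tilde\Omega(\sqrt H)$.

These are statistical results, and we do not give a polynomial-time implementation. The cutoffs $k$ in the two bounds differ by a polylogarithmic factor.

### 1.2 Related work

For $m$ users with $s$ points each, Levy et al. [LSA+21] showed that the cost of privacy falls as $1/\sqrt s$. Asi and Liu [AL24] obtain risk

$$O\Big(LB\Big(\frac1{\sqrt{ms}}+\frac{\sqrt d\,\log(msd/\delta)}{\varepsilon m\sqrt s}\Big)\Big)$$

when $m\gtrsim\log(msd/\delta)/\varepsilon$. Lowy, Liu and Asi [LLA24] give faster algorithms and ask for the rate under pure privacy. Lowy [Low26] treats heavy tails, with bounds that are tight up to logarithms, including powers of $\log(1/\delta)$. When $\log(1/\delta)$ is polylogarithmic in $nd$, our upper bound already follows, up to logarithms, from [AL24] and sample limiting. Our improvement on that combination is for smaller $\delta$.

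Pure privacy with equal sizes has been studied for means [AKM+24] and discrete distributions [GKK+23, KMM+26]. Unequal sizes have been studied for means [CFMT22, ZLS+24]. The black-box method of [AAS26] allows unequal sizes in convex optimization. Its guarantee is in terms of solutions computed after deleting $\mathrm{poly}(d)/\varepsilon$ users.

Our proofs use several known ideas.

- Minimizing a monotone quantity over deletions comes from [FDY22, LRSS25].
- Applying McDiarmid's inequality to a log-density follows [GKK+23] and work cited there.
- Regularized Gibbs measures are used for private optimization in [GLL22], and localization is from [FKT20].
- Integrated Gaussian envelopes are studied in [Vit96, Mou23].
- Our covering argument combines Maurey's sparsification with a proximal extragradient step [SS99].
- The lower bound uses fingerprinting [KLSU19] and the group privacy argument of [SU16].

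The new ingredients are the two roles for users and the replacement lemma (Lemma 3) that connects them.

## 2 Preliminaries

### 2.1 User-level differential privacy

User $j$ owns the points indexed by a public set $S_j$ of size $s_j\ge1$, and $n=\sum_js_j$. Data sets are neighbors if they differ only in the points of one user. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$$
for all neighbors $D,D'$ and events $O$. If $D,D'$ differ in at most $k$ users and $0\le F\le1$, *group privacy* gives
$$\mathbb EF(\mathcal A(D))\le e^{k\varepsilon}\big(\mathbb EF(\mathcal A(D'))+k\delta\big).$$

Outside the warm-up we assume $0<\varepsilon\le1$ and $0\le\delta\le1/3$. We set $\Gamma=\lceil C_0\ln^2(2nd)\rceil$ for a sufficiently large absolute constant $C_0$.

### 2.2 Gaussian facts

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and let $G\sim\gamma$.

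**Fact 1** ([BGL14, Chapter 5], [DM19, Proposition 1]). *Let $\pi\propto e^{-V}\gamma$ with $V$ convex. Every 1-Lipschitz $f$ satisfies $\mathbb E_\pi e^{t(f-\mathbb E_\pi f)}\le e^{t^2/2}$. The mean of $\pi$ is within $\sqrt d$ of its mode.*

By the Donsker–Varadhan formula, it follows that $\frac12\|\mathbb E_{\pi'}y-\mathbb E_\pi y\|^2\le\mathrm{KL}(\pi'\|\pi)$ for every $\pi'$.

**Fact 2** ([Vit96]). *For bounded $\Theta\subset\mathbb R^d$, $\int\sup_{\theta\in\Theta}\gamma(z-\theta)\,dz\le\exp\big(\mathbb E\sup_{\theta\in\Theta}\langle G,\theta\rangle\big)$.*

**Fact 3** ([BD98]). *Let $\mathsf B$ be Brownian motion in $\mathbb R^d$. Let $\mathbb H$ be the Hilbert space of progressively measurable processes with $\|u\|^2=\mathbb E\int_0^1\|u_t\|^2dt<\infty$. For Lipschitz $f$,*
$$-\ln\mathbb Ee^{-f(G)}=\inf_{u\in\mathbb H}\Big\{\tfrac12\|u\|^2+\mathbb Ef\Big(\mathsf B_1+\int_0^1u_t\,dt\Big)\Big\}.$$

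The formula is usually stated for bounded $f$. Truncation extends it to Lipschitz $f$, because only drifts with $\|u\|\le2\,\mathrm{Lip}(f)$ matter.

## 3 Warm-up: estimating the mean

Suppose the points are independent, lie in $[0,B]$, and have a common mean and variance $\sigma^2$. Weighted averaging with Laplace noise has variance $\sigma^2\|c\|_2^2+2(BW/\varepsilon)^2$. Sample limiting is the special case that keeps $\min(k,s_j)$ points of user $j$, for an integer $k$, and weights them equally.

**Theorem 1.** *The supremum, over all instances, of the best sample limiting variance divided by the best weighted averaging variance is*
$$\kappa=\max_{1<t<3/2}\Big(11-4t-\frac9t+\frac{15}{3+2t}\Big)=1.5649\ldots$$

The proof is in Appendix A. Its extremal instances consist of users with one point and users with very many. The same two kinds of users produce an unbounded gap in the next section.

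## 4 Empirical risk minimization

The points $X_1,\dots,X_n$ are drawn independently from an unknown distribution $\mu$. The set $\mathcal C\subset\mathbb R^d$ is closed, convex and contained in the ball of radius $B$. Each loss $l(\cdot,X)$ is convex and $L$-Lipschitz on $\mathcal C$. With $L_\mu(\theta)=\mathbb El(\theta,X)$, the risk of an output $\tilde\theta$ is $\mathbb EL_\mu(\tilde\theta)-\min_{\mathcal C}L_\mu$. Proofs omitted here are in Appendix B.

**Theorem 2.** *For every list of sizes there is an $(\varepsilon,\delta)$-DP algorithm with risk*
$$O\big(LB\,\Gamma^6\,\rho(\Gamma^4H/\varepsilon)\big).$$

**Theorem 3.** *Let $\delta\le(\varepsilon/d)^4$, and consider linear $L$-Lipschitz losses on the ball of radius $B$. For every list of sizes and every $(\varepsilon,\delta)$-DP algorithm, some $\mu$ forces risk*
$$\Omega\big(LB\,\Gamma^{-1}\min\{1,\rho(10^{-4}H/\varepsilon)\}\big).$$

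Put $\varepsilon'=10^{-4}\varepsilon/\Gamma^4$. If $\delta\le(\varepsilon'/d)^4$, our risk is thus within a factor $O(\Gamma^7)$ of the worst-case risk of every $(\varepsilon',\delta)$-DP algorithm. The bounds also match at the same $\varepsilon$, up to logarithms, whenever $s_j$ falls by at most a polylogarithmic factor between the two cutoffs.

The following claim lets us compare Theorem 2 with (1).

**Claim 1.** *Let $\Lambda=1+\ln m$. The users $j\ge k$ can be split into classes I and II so that*
$$\sum_{\rm I}s_j\le\frac{4\Lambda}{\rho_1(k)^2},\qquad \sum_{\rm II}\sqrt{s_j}\le\frac{2\Lambda\sqrt d}{\varepsilon\rho_1(k)},\qquad \sum_{j\ge k}s_j\le\frac{\Lambda\sqrt{dH}}{\varepsilon\rho_2(k)}.$$

*Proof.* For each $j\ge k$, one of the two summands defining $\rho_1$ is at least $\rho_1/2$. So $s_j\le4/(j\rho_1^2)$ or $\sqrt{s_j}\le2\sqrt d/(j\varepsilon\rho_1)$. Also $s_j\le\sqrt{dH}/(j\varepsilon\rho_2)$. Sum over $j$. ∎

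**Corollary 1.** *Let $k=\Gamma^4H/\varepsilon$. For any weights $c$ with $W\le1/(2k)$, the risk in Theorem 2 is*
$$\tilde O\Big(LB\Big(\|c\|_2+\frac{\sqrt d}\varepsilon\max_j\Big(\sum_{i\in S_j}c_i^2\Big)^{1/2}+\frac{\sqrt{dH}}\varepsilon\|c\|_\infty\Big)\Big).$$

*Proof.* Let $\Delta$ be the maximum in the display. The users $j\ge k$ carry weight at least $1/2$. By Cauchy–Schwarz, that weight is at most $\|c\|_2(\sum_{\rm I}s_j)^{1/2}+\Delta\sum_{\rm II}\sqrt{s_j}$. It is also at most $\|c\|_\infty\sum_{j\ge k}s_j$. Apply Claim 1. ∎

Both $\Delta$ and $\|c\|_\infty$ are at most $W$. In the remaining case $W>1/(2k)$, the expression in (1) is $\tilde\Omega(LB)$, which any fixed output matches up to logarithms.

### 4.1 The algorithm

The main subroutine is stated for convex 1-Lipschitz losses $l_i=l(\cdot,X_i)$ on $\mathbb R^d$. It uses two disjoint groups of users: $2r$ *contributors* with $s$ points each, and $M$ *witnesses* with $b$ points each. Set

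$$N=rs,\qquad \nu=\frac N{Mb},\qquad \varepsilon_0=\frac\varepsilon{10},\qquad K=\Big\lceil\frac{\Gamma H}{\varepsilon_0}\Big\rceil,\qquad \omega=\frac1{\Gamma^2}\min\Big\{\frac{\varepsilon_0}{\sqrt s},\ \frac1\nu\sqrt{\frac{\varepsilon_0}K}\Big\}.$$

We require $r\ge2K$, $M\ge8K$ and $\nu\le10^{-4}$. The goal is to estimate
$$y^*=\arg\min_y\ \omega NL_\mu(y)+\tfrac12\|y\|^2.$$

Fix a set $J$ of $r$ contributors, and consider their $N$ points together with all witness points. For weights $v\ge0$ on these points, let
$$\pi_v\propto\exp\Big(-\sum_iv_il_i\Big)\gamma,\qquad \theta_v=\mathbb E_{\pi_v}y.$$
The *base weights* $w$ equal $\omega$ on contributor points and $0$ on witness points. For a set $A$ of contributor points and a set $T$ of users, define

$$U_{A,T}(z)=\sup_v\ \gamma(z-\theta_v)\,e^{-\Gamma\|v-w\|_1},\qquad f^J_T(z)=\min_A\ e^{5\Gamma\omega|A|}\,U_{A,T}(z).$$

The supremum is over $v\ge0$ that vanish on $A$ and on the points of witnesses in $T$. So $f^J_T(z)$ is large only if, after any deletion, a cheap reweighting makes $z$ a likely output again.

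Finally, let $J_0$ be the first $r$ contributors. For $0\le t\le2K$, define
$$g_t(z)=\min_{|T|\le t}\ e^{2\varepsilon_0|T|}\max_{J:\,J\cap T=\emptyset}e^{-\varepsilon_0|J\setminus J_0|}f^J_T(z).$$

---
**Algorithm 1** Witnessed weighting

**Input:** the points of the contributors and the witnesses

1. Draw $t\in\{0,\dots,K\}$ with probability proportional to $e^{\varepsilon_0t}$.
2. Let $p_t(z)=g_{K+t}(z)\big/\big(2+2\int g_{K-t}\big)$.
3. Return $z$ drawn from the sub-probability density $p_t$. With the remaining probability, return $\bot$.
---

Since $g_t$ is nonincreasing in $t$, we have $\int p_t\le1/2$.

**Lemma 1.** *Algorithm 1 is $(\varepsilon/2,e^{-\Gamma H})$-DP.*

*Proof.* The maximum over $J$ in $g_t$ is nonincreasing in $T$ and does not depend on the data of users in $T$. Let $D,D'$ be neighbors. Adding the changed user to $T$ gives $g_{t+1}(z;D')\le e^{2\varepsilon_0}g_t(z;D)$, and the same holds with $D,D'$ exchanged. Applying this to numerator and denominator gives
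$$p_t(z;D')\le e^{4\varepsilon_0}p_{t-1}(z;D)\qquad(t\ge1).$$
Also $\Pr[t=0]\le e^{-\Gamma H}$. So for $O\subseteq\mathbb R^d$, the output laws satisfy
$$P'(O)\le e^{5\varepsilon_0}P(O)+\tfrac12e^{-\Gamma H}.$$
By symmetry, and since $P'(\mathbb R^d)\le\frac12\le P(\bot)$,
$$P'(\bot)-P(\bot)=P(\mathbb R^d)-P'(\mathbb R^d)\le(e^{5\varepsilon_0}-1)P(\bot)+\tfrac12e^{-\Gamma H}.$$
The two bounds together cover every event. ∎

Accuracy rests on two lemmas, both for a fixed $J$. The first says that the estimates reachable by reweighting have small Gaussian width. The trivial bound on this width is $\eta\sqrt d$.

**Lemma 2.** *For all data and $\eta>0$, the set $\Theta_\eta=\{\theta_v-\theta_w:v\ge0,\ \|v-w\|_1\le\eta\}$ lies in the ball of radius $\eta$, and $\mathbb E\sup_{\theta\in\Theta_\eta}\langle G,\theta\rangle\le\Gamma\eta/8$.*

The second says that witnesses can stand in for any deleted contributor points, even when some witnesses are also deleted.

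**Lemma 3** (Replacement). *With probability at least $0.9$ over the data, the following holds for every $A$ and every set $T$ of at most $2K$ witnesses. There is $v\ge0$, vanishing on $A$ and on the points of $T$, with*
$$\|v-w\|_1=2\omega|A|,\qquad \tfrac12\|\theta_v-\theta_w\|^2\le\Gamma\omega|A|+\varepsilon_0|T|.$$

Together they give the accuracy of the subroutine.

**Lemma 4.** *Algorithm 1 returns a point with probability at least $10^{-6}$. The probability that it returns a point farther than $\Gamma(\sqrt d+\omega\sqrt N)$ from $y^*$ is at most $2e^{-\Gamma/2}$.*

To prove Theorem 2, we choose contributors that attain $\rho_1$ and witnesses that attain $\rho_2$. We then run the subroutine on a sequence of regularized problems.

### 4.2 An unbounded gap

Call an algorithm *balanced* if, based on the sizes, it selects some users and the same number of points from each. It may then run any $(\varepsilon,\delta)$-DP algorithm on the selection.

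**Example 1.** *Let $d\ge\varepsilon H^{5/2}$ and $\delta\le(\varepsilon/d)^4$. There are $\lceil d/\varepsilon^2\rceil$ light users with one point each. There are $m_2=\lceil C\ln^8(2d/\varepsilon)H/\varepsilon\rceil$ heavy users with $b=\lceil d/(\varepsilon\sqrt H)\rceil$ points each. The absolute constant $C$ is large enough that $m_2\ge\Gamma^4H/\varepsilon$.*

**Claim 2.** *In Example 1 with $L=B=1$, Theorem 2 gives risk $\tilde O(\varepsilon/\sqrt d)$. Every balanced algorithm has worst-case risk $\tilde\Omega(\varepsilon\sqrt{H/d})$.*

*Proof.* Taking $j=m$ in $\rho_1$ and $j=m_2$ in $\rho_2$ gives $\rho\le3\varepsilon/\sqrt d$.

For a balanced algorithm, apply Theorem 3 to its selection. If it selects at most $m_2$ users, then
$$\rho_1\ge\frac{\sqrt d}{\varepsilon m_2\sqrt b}=\tilde\Omega\big(\sqrt\varepsilon H^{-3/4}\big),$$
and $\sqrt\varepsilon H^{-3/4}\ge\varepsilon\sqrt{H/d}$ by the assumption on $d$. Otherwise it keeps one point per user, and $\rho_2\ge\sqrt{dH}/(\varepsilon m)=\tilde\Omega(\varepsilon\sqrt{H/d})$. ∎

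For $\varepsilon=1$ and $\delta=\exp(-d^{2/5})$, the two risks are $d^{-1/2}$ and $d^{-3/10}$, up to logarithms. For $\delta=0$ and $\varepsilon=d^{-3/2}$, they are $d^{-2}$ and $d^{-3/2}$.

## 5 Conclusion

The optimal risk for unequal users is a sum of two separately minimized terms. Only the second has a factor depending on $\delta$, and users with zero base weight can reduce it. It remains open to attain this rate in polynomial time and to remove the logarithmic gaps.

## A Missing proofs of Section 3

*Proof of Theorem 1.* If $\sigma=0$, threshold 1 is optimal among all weights. Otherwise divide all variances by $\sigma^2$, so that they take the form $\|c\|_2^2+A_0W^2$. Let $v^*$ be the best weighted variance. With $n_k=\sum_j\min(k,s_j)$, the best sample limiting variance is $V=\min_{k\ge1}(n_k+A_0k^2)/n_k^2$.

**Reduction to a line.** By homogeneity,
$$\frac1{v^*}=\max_{c\ge0}\Big\{2\sum_ic_i-\|c\|_2^2-A_0W^2\Big\}=\max_{h\ge0}\Big\{\sum_j\varphi_h(s_j)-A_0h^2\Big\},\tag{2}$$
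where $\varphi_h(s)=s$ for $s\le h$ and $\varphi_h(s)=2h-h^2/s$ otherwise. The function $\varphi_h$ is concave and increases from $0$ to $2h$. So on the integers it equals $\sum_{k\ge1}p_k\min(k,s)$, with $p_k\ge0$, $\sum p_k=\varphi_h(1)$ and $\sum kp_k=2h$.

Put $A=VA_0$, and let $u_k>1$ solve $u_k^2-u_k=Ak^2$. The concave sequence $Vn_k$ lies below the convex sequence $u_k$ and touches it at the optimal threshold. It therefore lies below a convex combination of the chords of $u$ that meet at that threshold, extended to lines. (At threshold 1 there is one such chord.)

If $Vn_k\le a+bk$ for all $k\ge1$, then (2) gives
$$V/v^*\le P(a,b):=\max_{h\ge0}\{a\varphi_h(1)+2bh-Ah^2\}.$$
Since $P$ is convex, it suffices to bound $P$ for the line through $(k,u_k)$ and $(k+1,u_{k+1})$. This line has $a,b>0$. Hence $P\le a+b^2/A$, with equality if $b\ge A$.

**The case $k=1$.** Let $t=u_2/u_1\in(1,2)$. Then $u_1=(4-t)/(4-t^2)$ and $b/A=(4-t^2)/t$.

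If $t\le(\sqrt{17}-1)/2$, then $b\ge A$ and $P=4-t-4/t+6/(2+t)$. This is increasing on that range and stays below $1.562$. For larger $t$,
$$P=\frac{(a+b)^2}{a+A}=\Big(1-\frac{(t-1)(4-t^2)}{4-t}\Big)^{-1}<\frac1{1-0.3609}<\kappa.$$
The first inequality holds because $t^3-t^2-4.3609t+5.4436>0$ on $(1,2)$. The minimum of this cubic, near $t=1.584$, exceeds $0.001$.

**The case $k=2$.** Let $t=u_3/u_2\in(1,3/2)$. Then $u_2=(9-4t)/(9-4t^2)$ and $b/A=(9-4t^2)/t$. Substituting gives
$$a+\frac{b^2}A=11-4t-\frac9t+\frac{15}{3+2t}\le\kappa.$$

**The case $k\ge3$.** The numbers $x=bk/u_k$ and $y=b(k+1)/u_{k+1}$ lie in $(0,1)$. They are the two roots of $AX^2/b^2+(1-X)/a=1$, and $y-x=x(1-y)/k$. With $z=(x+y)/2$, Vieta's formulas give
$$a+\frac{b^2}A=(1+x+y)\Big(1-\frac{xy}{x+y}\Big)\le\frac{25}{16}-\Big(z-\frac34\Big)^2+\frac{z(1-z)^2(1+2z)}{72}.$$
The last numerator is at most $0.3$ on $(0,1)$, and at most $0.165$ for $z\ge0.68$. So the bound is below $25/16$ when $z\le0.68$, and below $1.5648<\kappa$ otherwise.

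**Tightness.** In the case $k=2$, choose $A$ so that $t\approx1.352$ attains $\kappa$. Then $b/A>1$. For a large integer $g$, take $\lfloor ga\rfloor$ users with one point, $\lfloor gb\rfloor$ users with $g$ points, and $A_0=gA$. For every integer $k\ge1$ we have $n_k\le g(a+bk)\le gu_k$, so $V\ge1/g$. Taking $h=b/A$ in (2) gives $1/v^*\ge g(\kappa-o(1))$. ∎

## B Missing proofs of Section 4

### B.1 Proof of Lemma 2

On the space $\mathbb H$ of Fact 3, define
$$\bar l_i(u)=\mathbb El_i\Big(\mathsf B_1+\int_0^1u_t\,dt\Big),\qquad \mathcal J_v(u)=\tfrac12\|u\|^2+\sum_iv_i\bar l_i(u).$$
Each $\bar l_i$ is convex and 1-Lipschitz. So $\mathcal J_v$ is 1-strongly convex and has a minimizer $u_v$.

Apply Fact 3 to $\sum_iv_il_i+\lambda\langle e,\cdot\rangle$ for $e\in\mathbb R^d$. The left side has derivative $\langle e,\theta_v\rangle$ at $\lambda=0$. It is at most $\mathcal J_v(u_v)+\lambda\langle e,\mathbb E\int u_v\rangle$, with equality at $\lambda=0$. Hence $\theta_v=\mathbb E\int u_v$. The map $u\mapsto\mathbb E\int u$ is a contraction, so it suffices to cover the points $u_v$.

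If $\|v-w\|_1\le\eta$, then $\mathcal J_v-\mathcal J_w$ is $\eta$-Lipschitz. This gives $\|u_v-u_w\|\le\eta$, which proves the first assertion.

Consider the following process, with $x_0=u_w$ and $a_k=(k+2)/2$. Let $y_k$ minimize $\mathcal J_w(y)+\frac{a_k}2\|y-x_k\|^2$. Fix subgradients $q_i\in\partial\bar l_i(y_k)$ with
$$y_k+\sum_iw_iq_i=a_k(x_k-y_k).$$
Choose $\zeta\in\{\pm\eta q_i\}$ and set $x_{k+1}=y_k-\zeta/a_k$. There are at most $(2n)^k$ possible values of $x_k$.

Given $v$, choose $\zeta$ to maximize $\langle\zeta,y_k-u_v\rangle$. Write $R_k=\|x_k-u_v\|^2$ and $Y=\|y_k-u_v\|^2$. The vector $\sum_i(v_i-w_i)q_i$ lies in the convex hull of the choices for $\zeta$, and $y_k+\sum_iv_iq_i\in\partial\mathcal J_v(y_k)$. Strong convexity therefore gives
$$\langle\zeta,y_k-u_v\rangle\ge Y-a_k\langle x_k-y_k,y_k-u_v\rangle\ge Y-\tfrac{a_k}2(R_k-Y).$$
Expanding the square, $R_{k+1}\le R_k-2Y/a_k+\eta^2/a_k^2$. Also $R_{k+1}\le2Y+2\eta^2/a_k^2$. Eliminating $Y$,
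$$(1+1/a_k)R_{k+1}\le R_k+3\eta^2/a_k^2.$$
By induction, $R_k\le18\eta^2/(k+2)$.

So for $x\le\eta$, the set $\Theta_\eta$ is covered by $\exp(O(\eta^2\ln(2n)/x^2))$ balls of radius $x$. Dudley's entropy bound, truncated at $x=\eta/\sqrt d$, gives width $O(\eta\sqrt{\ln(2n)}\ln(2d))\le\Gamma\eta/8$. ∎

### B.2 Proof of Lemma 3

Write $\mathbb E_v$ for $\mathbb E_{\pi_v}$, and let $\psi(v)=\ln\int e^{-\sum v_il_i}\gamma$. The function $\psi$ is convex and $\partial_i\psi=-\mathbb E_vl_i$. For $v\ge0$, Fact 1 gives $\partial_i^2\psi\le1$. Moreover,
$$\mathrm{KL}(\pi_v\|\pi_{v'})=\psi(v')-\psi(v)+\sum_i(v_i'-v_i)\,\mathbb E_vl_i.\tag{3}$$

**Step 1: rounding.** For any $v,x\ge0$ there is a nonnegative integer vector $\xi$, supported within the support of $x$, such that
$$\mathrm{KL}(\pi_{v+x}\|\pi_{v+\xi})+\|\xi\|_1\le\tfrac32\|x\|_1.\tag{4}$$
To see this, round each $x_i$ to an adjacent integer, independently and without bias. Then $\mathbb E\|\xi\|_1=\|x\|_1$. Rounding one coordinate at a time in (3) shows that the expected divergence is at most $\frac12\sum_i\mathrm{Var}(\xi_i)\le\frac12\|x\|_1$.

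**Step 2: no large set is separated from the witnesses.** Let $\mathcal V(A,T)$ be the set of vectors
$$v=w-\omega1_A+\omega|A|\beta,$$
where $\beta$ is a probability vector on the points of witnesses outside $T$. For such $v$, put $D_i=\mathbb E_vl_i-\mathbb E_wl_i$. Let $D_{\max}$ be the largest $D_i$ among those witness points.

We claim that with probability at least $0.9$,
$$\min_{i\in A}D_i\le D_{\max}+\Gamma\tag{5}$$
for all $|T|\le2K$, all nonempty $A$ with $|A|\ge10^4\nu|T|$, and all $v\in\mathcal V(A,T)$.

Fix $A$. Put $k=|A|$, $w^0=w-\omega1_A$ and $\sigma=\min\{2K,\lfloor k/(10^4\nu)\rfloor\}$. For $(y,y')\in\mathbb R^{2d}$, write $V_i=l_i(y')-l_i(y)$. For a set $Q$ of points, let $\mathcal E_Q$ be the set of pairs $(y,y')$ for which at most $\sigma$ witnesses own a point $i\notin Q$ with $V_i\ge\min_{A\setminus Q}V$.

Suppose (5) fails for some $T$ and $v$. By Fact 1, under $\pi_w\otimes\pi_v$ we have $|V_i-D_i|<\Gamma/2$ for all $i$ with probability at least $1/2$. On that event the pair lies in $\mathcal E_\emptyset\subseteq\mathcal E_Q$.

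Apply (4) to $w-w^0$ and to $v-w^0$. We obtain integer vectors $\xi$ on $A$ and $\xi'$ on the witness points. Their total mass and their total divergence are each at most $3\omega k$. Let $Q$ be the union of their supports. The inequality $\mathrm{KL}(P\|P')\ge P(\mathcal E)\ln(1/P'(\mathcal E))-\ln2$ now gives
$$(\pi_{w^0+\xi}\otimes\pi_{w^0+\xi'})(\mathcal E_Q)\ge\tfrac14e^{-6\omega k}.\tag{6}$$

There are at most $(n+1)^{3\omega k}$ choices of $(\xi,\xi')$. Fix one, and condition on the points of $Q$ and on the contributor points outside $A$. This fixes the measure in (6). For each fixed $(y,y')$, the remaining $V_i$ are i.i.d.

Let $k'=|A\setminus Q|\ge k-3\omega k$. Let $p$ be the probability that a fresh value is at least $\min_{A\setminus Q}V$. Then $\Pr[p\le x]\le x^{k'}$.

Since $|Q|\le N\le Mb/4$, at least $M/2$ witnesses have at least $b/2$ points outside $Q$. Given $p$, each of them independently owns a value at least $\min_{A\setminus Q}V$ with probability at least $1-e^{-pb/2}$. So the conditional probability that $(y,y')\in\mathcal E_Q$ is at most $\Pr[E>pb/2]$, where $E$ is the $(\sigma+1)$-st smallest of $\lceil M/2\rceil$ independent standard exponentials.

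As $\sigma\le M/4$, the variable $E$ is dominated by $4/M$ times a sum of $\sigma+1$ standard exponentials. Hence
$$\Pr[(y,y')\in\mathcal E_Q]\le\mathbb E(2E/b)^{k'}\le\Big(\frac{8(\sigma+k)}{Mb}\Big)^{k'}\le n^{3\omega k}\Big(\frac{8(\sigma+k)}{Mb}\Big)^k.$$

By Fubini's theorem and Markov's inequality, (6) has probability at most $4e^{6\omega k}$ times this bound. We sum over $(\xi,\xi')$ and over the at most $(eN/k)^k$ sets $A$ of size $k$. Since $(e(n+1))^{6\omega}\le2$, the total is at most
$$4\big(16e\,\nu(1+\sigma/k)\big)^k\le4\cdot100^{-k}.$$
Summing over $k\ge1$ proves the claim.

**Step 3: induction on $A$.** Assume the event of Step 2 and fix $T$. Let $\Phi(v)=\mathrm{KL}(\pi_w\|\pi_v)$ and $\Psi(A)=\min_{\mathcal V(A,T)}\Phi$. We show that
$$\Psi(A)\le\Gamma\omega|A|+\varepsilon_0|T|.$$

If $|A|\le10^4\nu|T|$, then Fact 1 and the choice of $\omega$ give
$$\Psi(A)\le\tfrac12(2\omega|A|)^2\le4\cdot10^8\,\omega^2\nu^2K|T|\le\varepsilon_0|T|.$$

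Otherwise let $v$ attain $\Psi(A)$. By (3), $\Phi$ is convex with $\partial_i\Phi(v)=-D_i$. So the optimal $\beta$ is supported on points with $D_i=D_{\max}$. Choose $i\in A$ attaining the minimum in (5). Every $v'\in\mathcal V(A\setminus\{i\},T)$ satisfies
$$\Phi(v')\ge\Phi(v)-\omega D_i-\omega(|A|-1)D_{\max}+\omega|A|D_{\max}\ge\Phi(v)-\Gamma\omega.$$
Thus $\Psi(A)\le\Psi(A\setminus\{i\})+\Gamma\omega$, which completes the induction. The lemma follows because $\frac12\|\theta_v-\theta_w\|^2\le\Phi(v)$. ∎

### B.3 Proof of Lemma 4

Define $\underline f^J=\min_Te^{\varepsilon_0|T|}f^J_T$, where $T$ ranges over sets of at most $2K$ witnesses. Steps 1 and 2 concern $J=J_0$. Write $U=U_{\emptyset,\emptyset}$, so that $\underline f\le f_\emptyset\le U$.

**Step 1: $U$ is concentrated.** By Fact 2 and Lemma 2, the weights with $j\le\Gamma\|v-w\|_1<j+1$ contribute at most $e^{-j+(j+1)/8}$ to $\int U$. Summing over $j\ge0$ gives $\int U\le2$.

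The terms with $j\ge\Gamma$ contribute at most $2e^{-7\Gamma/8}$. All other weights have $\|\theta_v-\theta_w\|\le1$. For them, $\gamma(z-\theta_v)\le(2\pi)^{-d/2}e^{-\|z-\theta_w\|^2/8}$ whenever $\|z-\theta_w\|\ge2$. Therefore
$$\int_{\|z-\theta_w\|>5\sqrt{d\Gamma}}U\le e^{-\Gamma/2}.\tag{7}$$

**Step 2: $\underline f$ has constant mass.** Apply Lemma 2 and Gaussian concentration at the $O(\ln(n\Gamma))$ scales $\eta=2^j/\Gamma\le2n$, $j\ge0$. With probability at least $0.9$ over $G$,
$$\langle G,\theta_w-\theta_v\rangle\le\Gamma\|v-w\|_1+1\quad\text{for all }v\ge0\text{ with }\|v-w\|_1\le n.$$
On the event of Lemma 3, substitute its vector $v$ in the definition of $U_{A,T}$:
$$\frac{U_{A,T}(\theta_w+G)}{\gamma(G)}\ge\exp\Big(\langle G,\theta_v-\theta_w\rangle-\tfrac12\|\theta_v-\theta_w\|^2-2\Gamma\omega|A|\Big)\ge e^{-5\Gamma\omega|A|-\varepsilon_0|T|-1}.$$
So $\underline f(\theta_w+G)\ge\gamma(G)/e$ on these two events. It follows that $\mathbb E\int\underline f\ge0.81/e\ge1/4$.

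**Step 3: exchanging contributors.** Fix $z$, and let $\phi^J$ denote either $f^J_\emptyset(z)$ or $\underline f^J(z)$. This is a symmetric function of the contributor points. Changing one of them changes $\ln\phi^J$ by at most $5\Gamma\omega\le5\varepsilon_0/(\Gamma\sqrt s)$, because that point can be added to $A$.

Let $k=|J\setminus J_0|\ge1$, and condition on all users outside the symmetric difference of $J$ and $J_0$. Then $X=\ln\phi^J$ and $X'=\ln\phi^{J_0}$ are i.i.d., and each is a function of $ks$ independent points. McDiarmid's bound gives
$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{4\lambda^2k\varepsilon_0^2/\Gamma^2}.$$
Taking $\lambda=8\ln(2n)/\varepsilon_0$,
$$\mathbb E\big[e^X1\{X-X'>\varepsilon_0k\}\big]\le e^{-\lambda\varepsilon_0k}\,\mathbb Ee^{(1+\lambda)X}\,\mathbb Ee^{-\lambda X'}\le(2n)^{-4k}\,\mathbb Ee^X.$$
The same holds with $X$ and $X'$ exchanged. At most $n^{2k}$ sets $J$ have a given value of $k$. Summing over $J$ yields
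$$\mathbb E\max_Je^{-\varepsilon_0|J\setminus J_0|}\phi^J\le2\,\mathbb E\phi^{J_0},\qquad \mathbb E\min_Je^{\varepsilon_0|J\setminus J_0|}\phi^J\ge\tfrac12\,\mathbb E\phi^{J_0}.\tag{8}$$

**Step 4: a point is returned.** A set $T$ containing $k\le2K$ contributors is avoided by some $J$ with $|J\setminus J_0|\le k$. Hence
$$g_{2K}\ge\min_Je^{\varepsilon_0|J\setminus J_0|}\underline f^J.$$
The integral of the right side is at most 2. By Step 2 and (8), its mean is at least $1/8$. So it is at least $1/16$ with probability at least $1/32$.

By (8) we also have $\mathbb E\int g_0\le4$, so $\Pr[\int g_0>256]\le1/64$. Since $g_{2K}\le g_t\le g_0$ for all $t$, a point is returned with probability at least $\frac1{64}\cdot\frac{1/16}{514}>10^{-6}$.

**Step 5: accuracy.** Choose measurable subgradients $q(X)\in\partial l(y^*,X)$ with $y^*+\omega N\,\mathbb Eq(X)=0$. By strong convexity, the mode of $\pi_w$ is within $\omega\|\sum_i(q(X_i)-\mathbb Eq)\|$ of $y^*$. By McDiarmid's inequality, this is at most $\Gamma\omega\sqrt N$ except with probability $e^{-\Gamma}$. By Fact 1, $\theta_w$ is within $\sqrt d$ of the mode.

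Let $O$ be the set of points farther than $\Gamma(\sqrt d+\omega\sqrt N)$ from $y^*$. This set does not depend on the data. By (8) and (7),
$$\Pr[\text{output}\in O]\le\tfrac12\,\mathbb E\int_Og_0\le\mathbb E\int_OU\le e^{-\Gamma/2}+2e^{-\Gamma}\le2e^{-\Gamma/2}.\qquad∎$$

### B.4 Proof of Theorem 2

Rescale so that $L=B=1$. Extend each loss to $\mathbb R^d$ by $\theta\mapsto\min_{y\in\mathcal C}\{l(y,X)+\|\theta-y\|\}$. The extension is convex and 1-Lipschitz, and projecting onto $\mathcal C$ does not increase it.

Let $k=\Gamma^4H/\varepsilon$ and $\alpha=\Gamma^6\rho(k)$. Then $\alpha\ge1/\sqrt n$. We may assume $\alpha<1/2$, since otherwise a fixed output suffices. In particular, $n\ge m\ge k$.

**Choosing the users.** Let $j_1,j_2$ attain $\rho_1(k),\rho_2(k)$. Then $j_2s_{j_2}\ge j_1s_{j_1}$. Set
$$s=s_{j_1},\qquad r=\Big\lfloor\frac{j_1}{10^5\Gamma^2}\Big\rfloor,\qquad b=s_{j_2},\qquad M=\Big\lfloor\frac{j_2}{2\Gamma^2}\Big\rfloor.$$
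These values satisfy $r\ge2K$, $M\ge8K$ and $\nu\le10^{-4}$.

Form $\Gamma^2$ disjoint batches. Each has $2r$ contributors from the first $j_1$ users and $M$ witnesses from the first $j_2$ users, with surplus points discarded. This is possible because each role needs at most half of its prefix, and we can fill the shorter prefix first.

**One regularized problem.** Given $x$ and $\lambda$, put $\varsigma=1/(\lambda\omega N)$. Run Algorithm 1 on a fresh batch with the losses $y\mapsto l(x+\varsigma y,X)/\varsigma$, and map its output $z$ to $x+\varsigma z$. Under this map, $y^*$ becomes the minimizer of $L_\mu(\theta)+\frac\lambda2\|\theta-x\|^2$. The radius in Lemma 4 becomes at most
$$\frac{\Gamma^3}\lambda\Big(\frac1{\sqrt{rs}}+\frac{\sqrt d}{\varepsilon_0r\sqrt s}+\frac{\sqrt{d\varepsilon_0K}}{\varepsilon_0Mb}\Big)=\frac{O(\Gamma^{5.5})\,\rho(k)}\lambda\le\frac\alpha\lambda.$$

**Localization.** Start at any $x_0\in\mathcal C$. For $t=1,\dots,t_*=\lceil\log_2(1/\alpha)\rceil$, use $x=x_{t-1}$ and $\lambda=2^t\alpha$ on $\Gamma$ fresh batches. There are enough batches because $t_*\le\Gamma$. Let $x_t$ be the first point returned, or $x_{t-1}$ if none is returned.

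Let $x_t^*$ be the regularized minimizer in phase $t$, and let $x_0^*$ minimize $L_\mu$ on $\mathcal C$. By Lemma 4, with probability at least $1-1/n$ we have $\|x_t-x_t^*\|\le2^{1-t}$ for all $t\ge0$. On this event, optimality of $x_t^*$ gives
$$L_\mu(x_t^*)\le L_\mu(x_{t-1}^*)+2^{t-1}\alpha\,\|x_{t-1}^*-x_{t-1}\|^2\le L_\mu(x_{t-1}^*)+8\alpha2^{-t}.$$
Summing and using the Lipschitz property, $L_\mu(x_{t_*})-L_\mu(x_0^*)\le10\alpha$. We output the projection of $x_{t_*}$ onto $\mathcal C$.

**Privacy.** Each user belongs to at most one batch. By Lemma 1, the whole algorithm is $(\varepsilon/2,e^{-\Gamma H})$-DP. This suffices if $H=\ln(1/\delta)$.

If $H=d$, we use a standard conversion to pure privacy. Round the output to a $(1/n)$-net of $\mathcal C$ with at most $(3n)^d$ points. With probability $1/n$, output a uniformly random net point instead. Every net point now has probability at least $n^{-1}(3n)^{-d}\ge2e^{-\Gamma d}/\varepsilon$. So probabilities on neighbors differ by a factor of at most $e^{\varepsilon/2}+\varepsilon/2\le e^\varepsilon$. The risk increases by at most $3/n$. ∎

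### B.5 Proof of Theorem 3

Take $L=B=1$ and $l(\theta,X)=-\langle\theta,X\rangle$ with $\|X\|\le1$. Put $c=10^{-4}$, $k=cH/\varepsilon$ and $\beta=\sqrt d/40$. Write $\rho_i$ for $\rho_i(k)$. Since $\delta\le e^{-H}$, the assumption on $\delta$ implies
$$\delta\le(\varepsilon/d)^2e^{-H/2}.\tag{9}$$

Let $u$ be the output scaled to unit length, chosen arbitrarily if the output is 0. Let $\bar\mu$ be the mean of $\mu$. If the excess loss is at most $\|\bar\mu\|/200$, then $\langle u,\bar\mu\rangle\ge0.995\|\bar\mu\|$.

We use two random instances. Both are built from independent standard Gaussian vectors $G,Z_1,Z_2,\dots$ through $V_i=\tau G+Z_i$. Put $Y=\langle u,G\rangle$. In each instance we show that small risk forces $\Pr[Y>2\beta]\ge0.8$.

Now modify the algorithm by replacing all points of the users $j<k$ with zeros. By group privacy and (9), the modified algorithm would satisfy
$$\Pr[Y>2\beta]\ge0.8e^{-cH}-k\delta\ge0.7e^{-cH}.\tag{10}$$
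We will contradict (10).

**A fingerprinting identity.** Let $\bar\Phi$ be the standard Gaussian tail. Stein's equation
$$(y-\beta)\varphi(y)-\varphi'(y)=1\{y>2\beta\}-\bar\Phi(\beta)$$
has a Lipschitz solution with $0\le\varphi\le1$ [CGS11, Lemma 2.3].

Condition on the $V_i$ and on all randomness other than the Gaussians. The log-density of $G$ then has gradient $-G+\tau\sum_iZ_i$. Integrating by parts in direction $u$ gives
$$\Pr[Y>2\beta]=\bar\Phi(\beta)+\mathcal R,\qquad \mathcal R=\tau\sum_i\mathbb E[\varphi(Y)\langle u,Z_i\rangle]-\beta\,\mathbb E\varphi(Y).$$
The sum ranges over the $V_i$ available to the modified algorithm. We have $\bar\Phi(\beta)\le\frac12e^{-d/3200}\le\frac12e^{-cH}$. So to contradict (10), it suffices to prove $\mathcal R\le0.1e^{-cH}$.

**The term $\rho_1$.** Let $\tau=c\min\{1,\rho_1\}/\Lambda$ and $X_i=V_i/\|V_i\|$. Given $G$, the mean $\bar\mu$ points along $G$. Let $a=\tau\|G\|$, and let $x$ be the component of $V_1$ along $G$. Conditioning on $|x|$ gives
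$$\|\bar\mu\|=\mathbb E\frac{|x|\tanh(a|x|)}{\|V_1\|}=\Omega\Big(\frac a{a+\sqrt d}\Big).$$
The last step holds because, with constant probability, $|x|\ge\max\{1,a\}$ and $\|V_1\|=O(a+\sqrt d)$.

With probability at least $0.83$ we have $\|G\|\ge\sqrt d/10$, and then $\|\bar\mu\|=\Omega(\tau)$. By Markov's inequality, risk below a small constant times $\tau$ forces $\Pr[Y>2\beta]\ge0.8$.

To bound $\mathcal R$, split the remaining users as in Claim 1. For class I, the vector $\tau\sum Z_i$ is a standard Gaussian vector $Z$ multiplied by a scalar at most $2c$. Since $\mathbb E(\|Z\|-2\sqrt d)_+\le e^{-d/2}$, class I contributes at most
$$4c\sqrt d\,\mathbb E\varphi(Y)+2ce^{-d/2}.$$

For a user $j$ in class II, let $\Sigma_j=\sum_{i\in S_j}Z_i$. Compute $u',Y'$ after redrawing that user's $Z_i$. By independence, the positive and negative parts of $\varphi(Y')\langle u',\Sigma_j\rangle$ both have mean $I=\sqrt{s_j/2\pi}\,\mathbb E\varphi(Y')$. Applying privacy to each part, and then to $\varphi$, gives
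$$\mathbb E[\varphi(Y)\langle u,\Sigma_j\rangle]\le(e^\varepsilon-e^{-\varepsilon})I+2\delta\sqrt{s_jd}\le3\sqrt{s_j}\,\big(\varepsilon\,\mathbb E\varphi(Y)+\delta\sqrt d\big).$$
So class II contributes at most $6c\sqrt d\,\mathbb E\varphi(Y)+6c\delta d/\varepsilon$.

Since $10c\sqrt d\le\beta$, (9) gives $\mathcal R\le8ce^{-H/2}$, which contradicts (10). The risk is therefore $\Omega(\min\{1,\rho_1\}/\Lambda)$.

**The term $\rho_2$.** We may assume $k\le m$, since otherwise $\rho_1=\infty$. We have $\rho_2\le\sqrt H\rho_1$, so the first bound also suffices when $H<10^5\ln(2d)$. Assume $H\ge10^5\ln(2d)$. Put
$$\tau=1,\qquad q=\lfloor\sqrt{d/H}\rfloor,\qquad p=\min\Big\{\frac1q,\ \frac k{100\sum_{j\ge k}s_j}\Big\}.$$
For each $i\le q$, let $\mu$ give mass $p$ to the projection of $V_i/(2\sqrt d)$ onto the unit ball. The remaining mass is at $0$. By Claim 1, $pq=\Omega(\min\{1,\rho_2\}/\Lambda)$.

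Let $\bar V$ be the average of $V_1,\dots,V_q$. Since $d\ge10^5$, Gaussian concentration shows that with probability at least $0.9$,
$$\max_i\|V_i\|\le2\sqrt d,\qquad \|G\|\le2\sqrt d,\qquad \|\bar V\|\ge\frac{\sqrt d}2,\qquad \frac{\langle\bar V,G\rangle}{\|\bar V\|}\ge\frac{\sqrt d}2.$$
On this event, $\bar\mu$ points along $\bar V$ and has norm at least $pq/4$. Any $u$ within $0.1$ of this direction has $Y\ge0.3\sqrt d$. So risk below a small constant times $pq$ forces $\Pr[Y>2\beta]\ge0.8$.

Among the users $j\ge k$, the number of copies of atom $i$ is binomial with mean at most $k/100$, and it is independent of the Gaussians. It exceeds $k$ with probability at most $(e/100)^k\le e^{-3cH}$. When it does not, redrawing $Z_i$ changes at most $k$ users and makes $u$ independent of $Z_i$. With $t=\sqrt H/40$, group privacy gives
$$\mathbb E(\langle u,Z_i\rangle-t)_+\le e^{cH}\big(e^{-t^2/2}+k\delta\sqrt d\big)+\sqrt d\,e^{-3cH}.$$
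Since $qt\le\beta$, the quantity $\mathcal R$ is at most $q$ times the right side. By (9) and $e^{-cH}\le(2d)^{-10}$,
$$\mathcal R\le\sqrt d\,e^{-2cH}+c\,e^{cH-H/2}+d\,e^{-3cH}\le0.1e^{-cH}.$$
This contradicts (10), so the risk is $\Omega(\min\{1,\rho_2\}/\Lambda)$.

Combining the two bounds and using $\Lambda\sqrt{\ln(2d)}=O(\Gamma)$ proves the theorem. ∎
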